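# A geometric characterization of strong duality under $m$ quadratic constraints, on slices of codimension $m-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán and Cárcamo described all Lagrange multipliers of a nonconvex quadratic problem with linear equations and one quadratic inequality. We extend their theorem to any number $m$ of quadratic inequalities, assuming only that the optimal value is finite. Since the usual dual may have a gap when $m\ge2$, we let the multiplier vary continuously over a family of affine slices which cover the space for a topological reason. The slices are explicit, each needs at most $m-1$ linear equations, and this number cannot be lowered. Two slopes of a planar cone determine the possible sizes of the multipliers. The resulting dual, which is the usual one for $m=1$, has no gap and is attained exactly when one of these slopes is finite. We also show that slices generated by successive pencils of hyperplanes may require $m^2/72-O(m)$ steps.

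**Key words.** Strong duality, Nonconvex quadratic programming, Theorems of the alternative, S-lemma.

**Mathematics subject classification.** 90C20, 90C26, 90C46, 14P25.

## 1 Introduction

Let $f,g_1,\dots,g_m$ be quadratic functions on $\mathbb R^n$, not necessarily convex, and let $C=\{x\in\mathbb R^n: Hx=d\}$. We study the problem

$$\mu\doteq\inf\{f(x):\ x\in C,\ g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

and assume throughout that $\mu$ is finite. Dualizing only the inequalities gives

$$\nu\doteq\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in C}\Big[f(x)+\sum_i\lambda_ig_i(x)\Big].\tag{2}$$

For any dual of (1), *strong duality* means that its value is $\mu$ and is attained.

For $m=1$, Flores-Bazán and Cárcamo [12, Theorem 3.5] proved that a planar cone attached to (1) is convex and has one of six shapes. The shape determines all multipliers, and hence decides strong duality without the Slater condition. A single quadratic equation was later treated in [14, 19].

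For $m=2$ the dual (2) may have a gap even under the Slater condition. Ai and Zhang [3], Cheng and Martins [11], and Ai, Liang and Yuan [4] gave exact tests for this gap when the semidefinite relaxation and its dual are strictly feasible. Hoang and Nguyen [15] characterized the convexity of the upper image of three quadratic forms. For general $m$, sufficient conditions for strong duality appear in [16]. These results tell us when (2) is exact.

When it is not, one still has necessary conditions. For the two-ellipsoid problem, Yuan [20] found multipliers whose Lagrangian has at most one negative eigenvalue; see also [10]. Bomze and Overton [7] gave necessary conditions and sufficient conditions based on copositivity.

We obtain an exact duality theory for every $m$ by adding linear equations to those defining $C$. The added equations depend on a parameter $p$ and define slices $S_p\subseteq C$. A topological condition on the parameter space forces the slices to cover $C$. We call such a family a *sweep* (Section 2.2) and consider

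$$\nu^*\doteq\sup_{(S_p),\ \lambda(\cdot)}\ \inf_p\ \inf_{x\in S_p}\Big[f(x)+\sum_i\lambda_i(p)g_i(x)\Big].\tag{3}$$

The supremum is over continuous $\lambda(\cdot)\ge0$ and sweeps of order $2m-2$ whose slices are each defined by at most $m-1$ equations. Neither number depends on $n$. For $m=1$, (3) reduces to (2).

Our main result, Theorem 3.3, extends [12, Theorem 3.5] to this setting. It requires no constraint qualification, definiteness, or existence of a minimizer. It implies that (3) has strong duality exactly when the slope condition of [12, Theorem 3.11] holds for $\max_i g_i$. The number $m-1$ is optimal (Example 3.7). The simpler way of covering $C$, by one pencil of hyperplanes at a time, admits no bound linear in $m$ (Theorem 4.1). We do not claim that the order $2m-2$ is optimal, and we do not give an algorithm.

The planar cone and its slopes come from [12, 13], and the slope condition expresses exact penalization in the usual sense (compare [9]). The incidence space in the proof of Theorem 3.2, and its filtration by the number of negative eigenvalues, are due to Agrachev [1] and Agrachev and Lerario [2]. Blekherman and Dunbar [5] used that method to obtain emptiness criteria for three forms without a common zero, and also worked with multipliers valid on a hyperplane. To our knowledge, the covering by spectral slices of codimension at most $m-1$, its certificate of order $2m-2$, and the lower bound for pencils are new.

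Section 2 treats the planar cone for arbitrary functions and introduces sweeps. Section 3 contains a theorem of the alternative, the main theorem, and its consequences for duality and optimality. Section 4 proves the lower bound.

## 2 Notation and formulation of the problem

We write $\|\cdot\|$ for Euclidean and operator norms, and $|\lambda|\doteq\sum_i\lambda_i$ for $\lambda\in\mathbb R^m_+$. Set $\operatorname{cone}_+(Y)\doteq\bigcup_{t>0}tY$ and $\mathbb R^2_{++}\doteq\operatorname{int}\mathbb R^2_+$. Put
$$g\doteq\max_i g_i,\qquad g_+\doteq\max(g,0),\qquad L(\gamma,\lambda,x)\doteq\gamma(f(x)-\mu)+\sum_i\lambda_ig_i(x).$$

A nonzero pair $(\gamma,\lambda)\in\mathbb R_+\times\mathbb R^m_+$ is a *multiplier on* $S\subseteq C$ if $L(\gamma,\lambda,\cdot)\ge0$ on $S$. Its *size* is $|\lambda|/\gamma\in[0,\infty]$. For $0\le\alpha\le\beta\le\infty$, let
$$\Delta(\alpha,\beta)\doteq\{(\gamma,\lambda)\ge0:\ \gamma+|\lambda|=1,\ \alpha\le|\lambda|/\gamma\le\beta\}.$$
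This is a polytope of dimension at most $m$, and at most $m-1$ if $\alpha=\beta$.

### 2.1 The general case: two slopes and a planar cone

In this subsection the functions need not be quadratic. Note that $x\in C$ and $f(x)<\mu$ imply $g(x)>0$. Define
$$\kappa_-\doteq\sup_{x\in C,\ f(x)<\mu}\frac{\mu-f(x)}{g(x)},\qquad \kappa_+\doteq\inf_{x\in C,\ g(x)<0}\frac{f(x)-\mu}{-g(x)},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Let
$$\Gamma\doteq\operatorname{cone}_+\big(\{(f(x)-\mu,g(x)):x\in C\}+\mathbb R^2_{++}\big).$$
Finally, set $W_\kappa\doteq\{(u,v):u+\kappa v>0\}$ for $0\le\kappa<\infty$, and $W_\infty\doteq\{(u,v):v>0\}$.

**Proposition 2.1.** *The following assertions hold.*

(a) *$\Gamma=W_{\kappa_-}\cap W_{\kappa_+}$ if $\kappa_-\le\kappa_+$, and $\Gamma=W_{\kappa_-}\cup W_{\kappa_+}$ otherwise.*

(b) *$\max_{(\gamma,\lambda)\in\Delta(\alpha,\beta)}L(\gamma,\lambda,x)\ge0$ for all $x\in C$ if and only if $\alpha\le\kappa_+$ and $\kappa_-\le\beta$.*

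(c) *If $\kappa_+<\kappa_-$, then there is no multiplier on $C$, and $\nu<\mu$.*

*Proof.* (a): A point $(u,v)$ lies in $\Gamma$ if and only if $t(f(x)-\mu)<u$ and $tg(x)<v$ for some $t>0$ and $x\in C$. In particular, $\mathbb R^2_{++}\subseteq\Gamma$.

For $u\le0$, the condition says that $v>0$ and that some $x$ with $f(x)<\mu$ satisfies $(\mu-f(x))/g(x)>-u/v$. This means $(u,v)\in W_{\kappa_-}$. For $v\le0$, it says that some $x$ with $g(x)<0$ satisfies $u+v(f(x)-\mu)/(-g(x))>0$. This means $(u,v)\in W_{\kappa_+}$. The claim follows because $W_\kappa\cap\{u\le0\}$ increases with $\kappa$, while $W_\kappa\cap\{v\le0\}$ decreases.

(b): For fixed $\theta=|\lambda|$, the maximum of $L$ is $(1-\theta)(f(x)-\mu)+\theta g(x)$. This is nonnegative if $f(x)\ge\mu$ and $g(x)\ge0$. If $f(x)<\mu$, it increases with $\theta$, and its maximum is nonnegative exactly when $\beta\ge(\mu-f(x))/g(x)$. If $g(x)<0$, it decreases with $\theta$, and its maximum is nonnegative exactly when $\alpha\le(f(x)-\mu)/(-g(x))$.

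(c): By (b), a multiplier on $C$ of size $\kappa$ would give $\kappa_-\le\kappa\le\kappa_+$. Now fix $\kappa\in(\kappa_+,\kappa_-)$. There are $x_1,x_2\in C$ with $g(x_1)<0<g(x_2)$ and $f(x_j)+\kappa g(x_j)<\mu$. Choose $\theta\in(0,1)$ with $\theta g(x_1)+(1-\theta)g(x_2)=0$. Averaging the Lagrangian at these two points gives $\nu\le\theta f(x_1)+(1-\theta)f(x_2)<\mu$. $\square$

### 2.2 Sweeps

We use Čech cohomology $\check H^*$ with coefficients in $\mathbb Z_2$. A point of $\mathbb{RP}^k$ is regarded as a line in $\mathbb R^{k+1}$. The first Stiefel–Whitney class of the tautological line bundle, and each of its pullbacks, is denoted by $w$.

A continuous map $y:P\to\mathbb{RP}^k$ is *essential* if $w^k\ne0$ on $P$. If $P$ is a closed connected $k$-manifold, this means that $y$ has odd degree. If $k=0$, it means that $P\neq\emptyset$.

**Definition 2.2.** A *sweep of order $k$* consists of a compact triangulable space $P$, an essential map $y:P\to\mathbb{RP}^k$, and affine maps $\ell_p:C\to\mathbb R^{k+1}$ depending continuously on $p\in P$. Its *slices* are the possibly empty sets
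$$S_p\doteq\{x\in C:\ \ell_p(x)\in y(p)\}.$$

Every slice of a sweep of order $0$ equals $C$. A pencil of hyperplanes is a sweep of order $1$, with $P=\mathbb{RP}^1$ and $\ell_p$ independent of $p$.

We need four standard facts; see [8, Chapter IV], [17] and [18, Chapters 5 and 6].

* **(T1)** (Vietoris–Begle) A continuous surjection of compact metric spaces with contractible fibres induces an isomorphism in cohomology.
* **(T2)** (Leray–Hirsch for proper maps) Let $\pi:X\to Y$ be a continuous map of compact metric spaces, $Y_0\subseteq Y$ closed, and $w\in\check H^1(X)$. Suppose that $1,w,\dots,w^r$ restrict to a basis of the cohomology of every fibre over $Y\setminus Y_0$. Then every class in $\check H^*(X,\pi^{-1}Y_0)$ has the form $\sum_{j\le r}\pi^*(c_j)w^j$ with $c_j\in\check H^*(Y,Y_0)$.
* **(T3)** If $Y\subseteq\mathbb R^m$ is compact and $m\ge1$, then $\check H^j(Y)=0$ for $j\ge m$.
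* **(T4)** The top Stiefel–Whitney class of a bundle with a nowhere vanishing section is zero. In a compact metric space, a class vanishing on a closed set vanishes on a neighbourhood of it. If two classes vanish, respectively, on two open sets covering the space, their product is zero.

**Lemma 2.3.** *The slices of every sweep cover $C$. Consequently, $\nu\le\nu^*\le\mu$.*

*Proof.* The bundle $y^\perp$ over $P$ has rank $k$ and total Stiefel–Whitney class $(1+w)^{-1}$, so its top class is $w^k\ne0$. Given $x\in C$, the projection of $\ell_p(x)$ onto $y(p)^\perp$ must therefore vanish for some $p$. Applying this to feasible $x$ gives $\nu^*\le\mu$. The sweep with $P=\mathbb{RP}^{2m-2}$ and $\ell_p=0$ gives $\nu\le\nu^*$. $\square$

## 3 The quadratic case with linear and several quadratic constraints

Fix affine coordinates on $C$, let $N=\dim C+1$, and write $\hat x=(x,1)\in\mathbb R^N$. A quadratic function on $C$ has the form $q(x)=\hat x^\top M\hat x$ for a unique symmetric matrix $M$. Its *index*, $\operatorname{ind}q$, is the number of negative eigenvalues of $M$.

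Write $M=M^+-M^-$, where $M^\pm\succeq0$ and $M^+M^-=0$. The *spectral slice* of $q$ is
$$S(q)\doteq\{x\in C:\ M^-\hat x=0\}.$$
It is defined by $\operatorname{ind}q$ affine equations, and $q\ge0$ on it.

Let $\Lambda$ be a nonempty polytope of dimension at most $m$, where $m\ge1$. Let $q_a$, $a\in\Lambda$, be quadratic functions on $C$ depending affinely on $a$, with matrices $M_a$. The sets
$$\Omega_i\doteq\{a\in\Lambda:\ \operatorname{ind}q_a\le i\}$$
are compact and semialgebraic, and $a\mapsto M_a^-$ is continuous and semialgebraic. For dimension and triangulation of semialgebraic sets we refer to [6].

**Lemma 3.1.** *Almost every linear map $R:\mathbb R^N\to\mathbb R^{2m-1}$ is injective on the range of $M_a^-$ for all $a\in\Omega_{m-1}$.*

*Proof.* The unit vectors in these ranges form a semialgebraic set of dimension at most $m+(m-2)$, which is empty if $m=1$. For each such vector $v$, the equation $Rv=0$ imposes $2m-1$ independent conditions on $R$. Hence the exceptional maps form a semialgebraic set of positive codimension. $\square$

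The following theorem of the alternative takes the place of the relaxed Dines theorem of [12]. For $m=1$, the equivalence of (a) and (d) is Yuan's lemma [20].

**Theorem 3.2.** *Let $\Lambda$ and $q_a$ be as above, fix $R$ as in Lemma 3.1, and set*
$$P\doteq\{(a,[z])\in\Omega_{m-1}\times\mathbb{RP}^{2m-2}:\ M_a^-R^\top z=0\}.$$
*The following assertions are equivalent:*

(a) *$\max_{a\in\Lambda}q_a(x)\ge0$ for all $x\in C$;*

(b) *the projection $y:P\to\mathbb{RP}^{2m-2}$ is essential;*

(c) *there is a sweep of order $2m-2$ on $P$ whose slice at $(a,[z])$ is $S(q_a)$;*

(d) *$C=\bigcup_{a\in\Omega_{m-1}}S(q_a)$.*

*Proof.* (b) $\Rightarrow$ (c): The set $P$ is compact and semialgebraic, hence triangulable. For $p=(a,[z])\in P$, put $\ell_p(x)=RM_a^-\hat x$. Then
$$\langle\ell_p(x),z\rangle=\langle\hat x,M_a^-R^\top z\rangle=0.$$
Thus $\ell_p(x)\in\mathbb Rz$ if and only if $RM_a^-\hat x=0$. By the choice of $R$, this is equivalent to $x\in S(q_a)$.

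(c) $\Rightarrow$ (d) follows from Lemma 2.3, and (d) $\Rightarrow$ (a) holds because $q_a\ge0$ on $S(q_a)$.

(a) $\Rightarrow$ (b): By homogeneity and continuity, $\max_a v^\top M_av\ge0$ for all $v\in\mathbb R^N$. Let $D=N+2m-2$, and write points of $\mathbb{RP}^D$ as $[v:z]$, with $v\in\mathbb R^N$ and $z\in\mathbb R^{2m-1}$. Define
$$X\doteq\{(a,[v:z])\in\Lambda\times\mathbb{RP}^D:\ v^\top M_av\ge0\}.$$
Let $\pi:X\to\Lambda$ be the projection, and set $X_i=\pi^{-1}(\Omega_i)$.

*Step 1: $w^D\ne0$ on $X$.* The projection $X\to\mathbb{RP}^D$ is onto and has convex fibres, so (T1) applies.

*Step 2: $w^D\ne0$ on $X_{m-1}$.* Suppose that $\operatorname{ind}q_a=i$. Shrinking to zero the component of $v$ in the range of $M_a^-$ does not decrease $v^\top M_av$. This gives a deformation retraction of $\pi^{-1}(a)$ onto a projective subspace of dimension $D-i$. Hence $1,w,\dots,w^{D-i}$ form a basis of the cohomology of this fibre.

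Let $i\ge m$. By (T2), every class in $\check H^D(X_i,X_{i-1})$ has the form
$$\sum_{j\le D-i}\pi^*(c_j)w^j,\qquad c_j\in\check H^{D-j}(\Omega_i,\Omega_{i-1}).$$
Since $D-j\ge i\ge m$, (T3) shows that each $c_j$ maps to zero in $\check H^*(\Omega_i)$. The map $\check H^D(X_i,X_{i-1})\to\check H^D(X_i)$ is therefore zero. By exactness, $\check H^D(X_i)\to\check H^D(X_{i-1})$ is injective. As $X_i=X$ for $i\ge N$, the claim follows by descending induction.

*Step 3: $w^{2m-2}\ne0$ on $P$.* The expression
$$v-M_a^-R^\top z\in\mathbb R^N$$
is linear in $(v,z)$. It defines a section, over $X_{m-1}$, of the sum of $N$ copies of the dual tautological bundle. The top class of this sum is $w^N$.

At a zero of the section, $v$ lies in the range of $M_a^-$, on which $M_a$ is negative definite. Since $v^\top M_av\ge0$, we get $v=0$. The zero set is thus exactly $P$, embedded by $(a,[z])\mapsto(a,[0:z])$. Consequently, $w^N$ vanishes on $X_{m-1}\setminus P$.

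If $w^{2m-2}$ vanished on $P$, then (T4) would give $w^D=w^Nw^{2m-2}=0$ on $X_{m-1}$. This contradicts Step 2. $\square$

We say that an interval $[\alpha,\beta]\subseteq[0,\infty]$ is *realized* if there exist

* a sweep of order $2m-2$ whose slices $S_p$ are each defined by at most $m-1$ affine equations, and
* a continuous map $p\mapsto(\gamma(p),\lambda(p))\in\Delta(\alpha,\beta)$ whose value at $p$ is a multiplier on $S_p$.

We can now state the main theorem.

**Theorem 3.3.** *Let $f,g_1,\dots,g_m$ be quadratic and let $\mu$ be finite. Then*
$$[\alpha,\beta]\ \text{is realized}\iff\alpha\le\kappa_+\ \text{ and }\ \kappa_-\le\beta.\tag{4}$$
*The slices may be taken to be the spectral slices of the functions $L(\gamma,\lambda,\cdot)$, $(\gamma,\lambda)\in\Delta(\alpha,\beta)$, of index at most $m-1$. If $\alpha=\beta$ and $m\ge2$, the numbers $2m-2$ and $m-1$ may be replaced by $2m-4$ and $m-2$.*

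*Moreover, exactly one of the following cases occurs.*

(a1) *$\kappa_-\le\kappa_+$ and $\kappa_-<\infty$. Then $\Gamma=W_{\kappa_-}\cap W_{\kappa_+}$ is convex. An interval is realized if and only if it meets $[\kappa_-,\kappa_+]$.*

(a2) *$\kappa_-=\kappa_+=\infty$. Then $\Gamma=W_\infty$. An interval is realized if and only if it contains $\infty$.*

(a3) *$\kappa_+<\kappa_-<\infty$. Then $\Gamma=W_{\kappa_-}\cup W_{\kappa_+}$ is nonconvex and $\nu<\mu$. An interval is realized if and only if it contains $[\kappa_+,\kappa_-]$.*

(a4) *$\kappa_+<\kappa_-=\infty$. Then $\Gamma=W_\infty\cup W_{\kappa_+}$ is nonconvex and $\nu<\mu$. An interval is realized if and only if it contains $[\kappa_+,\infty]$.*

*Proof.* If $[\alpha,\beta]$ is realized, Lemma 2.3 and Proposition 2.1(b) give the inequalities in (4). Conversely, these inequalities imply assertion (a) of Theorem 3.2 for $\Lambda=\Delta(\alpha,\beta)$ and $q_{(\gamma,\lambda)}=L(\gamma,\lambda,\cdot)$. Assertion (c) of that theorem supplies the sweep, and the projection $P\to\Lambda$ supplies the multipliers.

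If $\alpha=\beta$ and $m\ge2$, Theorem 3.2 applies with $m-1$ in place of $m$. The four cases follow from (4) and Proposition 2.1(a), (c). $\square$

**Remark 3.4.** Let $m=1$, so that all slices equal $C$. Since $[0,\infty]$ is always realized, there is a multiplier on $C$, and Proposition 2.1(c) excludes (a3) and (a4). By (4), the multipliers on $C$ are exactly the pairs with size in $[\kappa_-,\kappa_+]$.

This is [12, Theorem 3.5]. Its last case is our (a2). Its first five cases subdivide our (a1) according to whether the slopes are zero or infinite. When both slopes are positive and finite, $\kappa_-=-1/s$ and $\kappa_+=-1/r$ in the notation used there.

We turn to the dual (3). Let $A,B_1,\dots,B_m$ be the Hessians of $f,g_1,\dots,g_m$, and consider the condition
$$\big[\,0\ne v\in\ker H,\quad v^\top B_iv\le0\ \ \forall i\,\big]\ \Longrightarrow\ v^\top Av>0.\tag{5}$$
It holds, for instance, when one of these functions is strictly convex.

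**Theorem 3.5.** *Let $f,g_1,\dots,g_m$ be quadratic and let $\mu$ be finite.*

(a) *$\nu^*=\sup_{\kappa\ge0}\inf_C(f+\kappa g_+)$.*

(b) *Strong duality holds for (3) if and only if $\kappa_-<\infty$, that is, in cases (a1) and (a3). The least value of $\max_p|\lambda(p)|$ over the solutions of (3) is then $\kappa_-$.*

(c) *If (5) holds, then $\nu^*=\mu$, with or without the Slater condition.*

(d) *If (5) holds, the $g_i$ are convex on $C$, and $g(x_0)<0$ for some $x_0\in C$, then $\kappa_-<\infty$.*

*Proof.* (a), (b): Put $\mu_\kappa=\inf_C(f+\kappa g_+)$. By Lemma 2.3, any dual candidate with $|\lambda(p)|\le\kappa$ has value at most $\mu_\kappa$. If $\mu_\kappa$ is finite, this bound is attained: apply Theorem 3.2 to
$$q_\lambda=f-\mu_\kappa+\sum_i\lambda_ig_i,\qquad\Lambda=\{\lambda\ge0:|\lambda|\le\kappa\}.$$
Every continuous $\lambda(\cdot)$ is bounded, and $\mu_\kappa=\mu$ if and only if $\kappa\ge\kappa_-$. Both assertions follow.

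(c): By (5) and compactness, there is $\kappa_0$ such that
$$v^\top Av+\kappa_0\max(0,v^\top B_1v,\dots,v^\top B_mv)>0$$
on the unit sphere of $\ker H$. Thus $f+\kappa_0g_+$ is coercive on $C$, and $Y=\{x\in C:f(x)+\kappa_0g_+(x)\le\mu\}$ is compact. For $\kappa\ge\kappa_0$, a minimizer $x_\kappa$ of $f+\kappa g_+$ lies in $Y$, and $g_+(x_\kappa)\to0$ as $\kappa\to\infty$. All cluster points are feasible, so $\lim\mu_\kappa\ge\liminf f(x_\kappa)\ge\mu$.

(d): Let $x\in Y$ with $f(x)<\mu$. By convexity, the point
$$x'=x+\frac{g(x)}{g(x)-g(x_0)}(x_0-x)$$
is feasible. Since $f$ is Lipschitz on bounded sets, $\mu-f(x)\le f(x')-f(x)\le c\,g(x)$, with $c$ independent of $x$. Outside $Y$, the quotient defining $\kappa_-$ is at most $\kappa_0$. $\square$

For two constraints, Theorem 3.3 also decides strong duality for the usual dual. This consequence uses only the case of Theorem 3.2 given by Yuan's lemma.

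**Corollary 3.6.** *Let $m=2$ and let $\mu$ be finite. Strong duality holds for (2) if and only if (a1) holds. In that case, the values of $|\lambda|$ at the solutions of (2) are exactly the finite numbers in $[\kappa_-,\kappa_+]$.*

*Proof.* Apply Theorem 3.3 with $\alpha=\beta<\infty$. The sweep has order $0$, so its slices equal $C$. $\square$

**Example 3.7.** (*The number $m-1$ is optimal.*) Let $m\ge2$ and $C=\mathbb R^{m-1}$. Let $a_1,\dots,a_m$ be the vertices of a simplex containing $0$ in its interior, and take
$$f(x)=-\|x\|^2,\qquad g_i(x)=\|x\|^2+a_i^\top x-2.$$
Theorem 3.5(d) applies. The feasible set is compact and lies in $\{\|x\|^2<2\}$, so $\mu>-2$.

Every line through $0$ contains points $\pm x$ with $-\mu<\|x\|^2<2$. For these points, $f(\pm x)<\mu$ and $g_i(x)+g_i(-x)<0$ for all $i$. Hence there is no multiplier on that line. A slice which contains $0$ and carries a multiplier must therefore be $\{0\}$, and this requires $m-1$ equations.

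For $m=2$ and $a_{1,2}=\pm1$, we have $\mu=-1$, and both quotients equal $(|x|+1)/(|x|+2)$. Thus $\kappa_+=1/2$ and $\kappa_-=1$, which is case (a3). Replacing the constraints by $\pm x-1\le0$ gives $\kappa_+=1$ and $\kappa_-=\infty$, which is case (a4).

We close this section with necessary and sufficient optimality conditions.

**Corollary 3.8.** *Let $\bar x$ be feasible for (1) and let $0\le\kappa<\infty$. Put $\Lambda=\{\lambda\ge0:|\lambda|\le\kappa\}$ and $q_\lambda=f-f(\bar x)+\sum_i\lambda_ig_i$, and define $P$ as in Theorem 3.2. The following assertions are equivalent:*

(a) *$\bar x$ solves (1) and $\kappa_-\le\kappa$;*

(b) *the projection $P\to\mathbb{RP}^{2m-2}$ is essential;*

(c) *the slices $S(q_\lambda)$ with $\lambda\in\Lambda$ and $\operatorname{ind}q_\lambda\le m-1$ cover $C$.*

*Under the assumptions of Theorem 3.5(d), $\bar x$ solves (1) if and only if these assertions hold for some $\kappa$.*

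*Proof.* Assertion (a) is equivalent to $f+\kappa g_+\ge f(\bar x)$ on $C$. Now apply Theorems 3.2 and 3.5(d). $\square$

In particular, this characterizes global optimality over any finite intersection of ellipsoids with a common interior point, whether or not (2) has a gap.

## 4 Successive pencils of hyperplanes: a quadratic lower bound

Let $\ell_1,\ell_2$ be real affine functions on an affine space $V$. The nonempty sets $\{x\in V:u_1\ell_1(x)+u_2\ell_2(x)=0\}$, $u\in\mathbb R^2\setminus\{0\}$, form a *pencil* on $V$. The level sets of one affine function are a special case.

The *slicing of depth $0$* is $\{V\}$. A *slicing of depth $h+1$* is obtained from one of depth $h$ by replacing each member with a pencil on it. Members are indexed by the choices leading to them, so each pencil may depend arbitrarily on all earlier choices.

The members of a slicing of depth $h$ cover $V$ and have codimension at most $h$. Their nonempty preimages under an affine map again form a slicing of depth $h$.

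**Theorem 4.1.** *Let $m\ge7$ and $k=\lfloor(m-1)/6\rfloor$. For some $n$, there is a problem (1) with $C=\mathbb R^n$ such that*

(a) *it has a minimizer, satisfies the Slater condition, and belongs to case (a1);*

(b) *every slicing of $C$ of depth $(k-1)(k-2)/2$ has a member on which there is no multiplier.*

The construction is recursive. At each stage, the fixed point of an unknown polynomial map selects one of many copies of the preceding instance. Locating that point takes many steps, but requires only six new constraints, because the others are shared between stages.

Fix $k\ge1$ and $T=[-1,1]^3$. Let $\Sigma$ be the space of maps
$$\sigma(\tau)=(\sigma_1(\tau_1),\sigma_2(\tau_2),\sigma_3(\tau_3)),$$
where the $\sigma_i$ are real polynomials of degree at most $k$. Give $\Sigma$ a Euclidean norm, scaled so that
$$\|\sigma(\tau)\|\le\|\sigma\|,\qquad\|\sigma(\tau)-\sigma(\tau')\|\le\|\sigma\|\,\|\tau-\tau'\|\qquad(\tau,\tau'\in T).\tag{6}$$
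All cubes below are closed and parallel to the axes.

**Lemma 4.2.** *For $0\le i\le k-1$ and $b>0$, there is $r>0$ with the following property. For every slicing of $\Sigma$ of depth $i$, there are a member $S$ and a cube $U\subseteq T$ of side $r$ such that each $\tau\in U$ is a fixed point of some $\sigma\in S$ with $\|\sigma\|\le b$.*

*Proof.* For $i=0$, use constant maps. Consider a slicing of depth $i+1\le k-1$. The induction hypothesis, applied to its first $i$ levels with bound $b/2$, gives $S$, $U$ and $r$. Let $Z$ be the space of directions of $S$ along which both functions defining the pencil on $S$ are constant. Then $\operatorname{codim}Z\le i+2\le k$.

Let $\tau^0,\dots,\tau^k$ divide the main diagonal of $U$ into $k+2$ equal parts. By interpolation, $\sigma\mapsto(\sigma(\tau^l))_{l=0}^k$ maps $\Sigma$ onto $\mathbb R^{3(k+1)}$. Hence evaluation at some $\tau^l$ maps $Z$ onto $\mathbb R^3$, since otherwise $k+1$ independent functionals would vanish on $Z$.

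The pairs $(Z,U)$ with $\operatorname{codim}Z\le k$ and $U\subseteq T$ of side $r$ form a compact set. Thus there is $c>0$, independent of the slicing, such that for some $l$ this evaluation has third singular value at least $c$. By (6), evaluation at $\tau\in T$ has third singular value at least $c/2$ on $Z$ whenever $\|\tau-\tau^l\|\le c/2$.

Choose $\sigma\in S$ with $\|\sigma\|\le b/2$ and $\sigma(\tau^l)=\tau^l$. A member of the pencil containing $\sigma$ contains $\sigma+Z$. For $\tau$ as above, there is $\zeta\in Z$ with
$$\zeta(\tau)=\tau-\sigma(\tau),\qquad\|\zeta\|\le\frac2c\Big(1+\frac b2\Big)\|\tau-\tau^l\|.$$
Then $\sigma+\zeta$ fixes $\tau$. Its norm is at most $b$ for all $\tau$ in a cube around $\tau^l$ whose side is independent of the slicing. $\square$

Call a nonempty compact set $\mathcal Q$ of quadratic forms on a Euclidean space $E$ *$h$-resistant* if it has the following two properties.

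* **(R1)** $\max_{q\in\mathcal Q}q(x)\ge0$ for all $x\in E$.
* **(R2)** There is $\varepsilon>0$ such that every slicing of $E$ of depth $h$ has a member carrying a finitely supported probability measure $\omega$, concentrated in the unit ball, with $\int q\,d\omega\le-\varepsilon$ for all $q\in\mathcal Q$.

By dilation, the unit ball may be replaced by any fixed ball centred at $0$.

**Lemma 4.3.** *If there is an $h$-resistant set spanning a space of dimension at most $6k$, then there is an $(h+k-1)$-resistant set spanning a space of dimension at most $6(k+1)$.*

*Proof.* *Construction.* Let $\mathcal Q$ be the given set of forms on $E$, and put
$$\varphi(\tau)=(\tau_i^l)_{1\le i\le3,\ 1\le l\le2k}\in\mathbb R^{6k}.$$
Write $\mathcal Q=\{Q_\xi:\xi\in\Xi\}$, where $\xi\mapsto Q_\xi$ is linear on $\mathbb R^{6k}$ and $\Xi$ is compact. After multiplying this linear map by a small positive constant, we may assume that
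$$\|Q_\xi\|\le1\quad(\xi\in\Xi),\qquad\|Q_{\varphi(\tau)-\varphi(j)-\varphi'(j)(\tau-j)}\|\le\|\tau-j\|^2\quad(\tau,j\in T).\tag{7}$$
Let $\varepsilon$ be the constant in (R2) after this scaling.

Expanding in powers of the $\tau_i$ gives
$$\|t\tau-\sigma(\tau)\|^2=t^2\|\tau\|^2+G_{\varphi(\tau)}(t,\sigma),$$
where $G_\eta$ is a quadratic form on $\mathbb R\times\Sigma$ which is affine in $\eta\in\mathbb R^{6k}$ and has no $t^2$ term. We can therefore fix $b\in(0,\frac12]$ such that
$$12\,|G_{\eta+\delta\xi}(t,\sigma)-G_\eta(t,\sigma)|\le\varepsilon\delta t^2/4\tag{8}$$
for all $\eta$, all $\delta>0$ and all $\xi\in\Xi$, whenever $\|\sigma\|\le b|t|$. Let $r$ be given by Lemma 4.2 for depth $k-1$ and bound $b/2$.

Take $0<\rho\le r/2$, to be fixed below, and set $J=\rho\mathbb Z^3\cap T$ and $\delta=\rho^2/4$. The new space is $E'=\mathbb R\times\Sigma\times E^J$, with points $(t,\sigma,x)$. The new set consists of the form $\|\sigma\|^2-b^2t^2$ and the forms
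$$q_{\tau,\xi}=F(t,\sigma)+\sum_{j\in J}F_j(x_j),\qquad\tau\in T,\ \xi\in\Xi,$$
where, with $\eta=\varphi(\tau)+\delta\xi$,
$$\begin{aligned}F(t,\sigma)&=(\varepsilon\delta/4-12\|\tau\|^2)t^2-12G_\eta(t,\sigma),\\ F_j(x_j)&=2\|\tau-j\|^2\|x_j\|^2+Q_{\eta-\varphi(j)-\varphi'(j)(\tau-j)}(x_j).\end{aligned}$$
The form $q_{\tau,\xi}$ depends affinely on $(\tau,\|\tau\|^2,\eta)\in\mathbb R^{6k+4}$. The new set is therefore compact and spans a space of dimension at most $6k+6$.

By (7) and (8),
$$0\le F(t,\sigma)+12\|t\tau-\sigma(\tau)\|^2\le\varepsilon\delta t^2/2\qquad\text{if }\|\sigma\|\le b|t|,\tag{9}$$
$$\|\tau-j\|^2\|x_j\|^2\le F_j(x_j)-\delta Q_\xi(x_j)\le3\|\tau-j\|^2\|x_j\|^2.\tag{10}$$

*Verification of (R1).* We may assume $\|\sigma\|<b|t|$. By (6), $\sigma/t$ is a contraction of $T$ into itself. Take $\tau$ to be its fixed point, so that $F\ge0$ by (9).

At most one $j_0\in J$ satisfies $\|\tau-j_0\|<\rho/2$. If it exists, choose $\xi$ with $Q_\xi(x_{j_0})\ge0$; otherwise choose any $\xi$. Every other $j$ satisfies $\|\tau-j\|^2\ge\delta$. By (7) and (10), all $F_j(x_j)$ are nonnegative.

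*Verification of (R2).* Consider a slicing of $E'$ of depth $(k-1)+h$. Pull its first $k-1$ levels back by $\sigma\mapsto(1,\sigma,0)$ and apply Lemma 4.2. This gives a member $S$ at level $k-1$ and a cube $U$ of side $r$. Each point of $U$ is fixed by some $\sigma$ with $\|\sigma\|\le b/2$ and $(1,\sigma,0)\in S$.

The vectors $x\in E^J$ for which $(0,0,x)$ is parallel to $S$ form a subspace of codimension at most $k-1$. Let $\Pi$ be the orthogonal projector onto its orthogonal complement, and let $e_j:E\to E^J$ be the inclusion of the $j$-th factor. Then
$$\sum_{j\in J}\|\Pi e_j\|^2\le\operatorname{tr}\Pi\le k.$$
Since $U$ contains at least $(r/(2\rho))^3$ points of $J$, some $j\in U\cap J$ satisfies
$$\|\Pi e_j\|\le\theta,\qquad\text{where }\theta^2\doteq8k\rho^3/r^3.$$
Choose $\sigma$ as above with $\sigma(j)=j$. The affine map
$$\iota(z)=(1,\sigma,\ e_jz-\Pi e_jz)$$
sends $E$ into $S$. Pull back by $\iota$ the remaining $h$ levels below $S$. Property (R2) for $\mathcal Q$ gives a measure $\omega$ on the unit ball of $E$ with $\int Q_\xi\,d\omega\le-\varepsilon$ for all $\xi\in\Xi$. Its image under $\iota$ lies in one member of the full slicing, and in the ball of radius $2$.

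Let $\|z\|\le1$ and $x=e_jz-\Pi e_jz$. Then $\|x\|\le1$ and
$$\|x_j-z\|^2+\sum_{i\ne j}\|x_i\|^2\le\theta^2.$$
As $\|\tau-i\|^2\le12$ and $\delta\le1$, (10) gives
$$\sum_{i\in J}F_i(x_i)\le3\|\tau-j\|^2+\delta Q_\xi(z)+2\delta\theta+37\theta^2.$$
By (6), $\|\tau-\sigma(\tau)\|\ge\|\tau-j\|/2$. Hence (9) gives $F(1,\sigma)\le\varepsilon\delta/2-3\|\tau-j\|^2$. Adding and integrating, we obtain
$$\int q_{\tau,\xi}\circ\iota\ d\omega\le-\varepsilon\delta/2+2\delta\theta+37\theta^2\qquad(\tau\in T,\ \xi\in\Xi).$$
Both $\theta$ and $\theta^2/\delta=32k\rho/r^3$ tend to zero with $\rho$. We can thus fix $\rho$, independently of the slicing, so that the right-hand side is at most $-\varepsilon\delta/4$. The remaining form is at most $-3b^2/4$ on $\iota(E)$. This proves (R2). $\square$

*Proof of Theorem 4.1.* On $\mathbb C\cong\mathbb R^2$, consider the three forms $\operatorname{Re}(\zeta z^2)-|z|^2/2$ with $\zeta^3=1$. Their maximum is nonnegative, and each has average $-1/2$ over $\{1,\mathrm i\}$. They are therefore $0$-resistant. Applying Lemma 4.3 with parameters $1,\dots,k-1$ gives an $h$-resistant set $\mathcal Q$, on some space $E$, with
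$$h=(k-1)(k-2)/2,\qquad\dim\operatorname{span}\mathcal Q\le6k\le m-1.$$

Let $\varepsilon$ be its constant in (R2). The forms $q+\frac\varepsilon2\|\cdot\|^2$, $q\in\mathcal Q$, have a positive maximum at each unit vector. By compactness, finitely many of them already have this property. Let $\mathcal P$ be their convex hull and $\mathcal A$ their affine hull, so that $\dim\mathcal A\le m-1$. Write
$$\mathcal P=\{q\in\mathcal A:\ c_l(q)\ge0\ \ \forall l\}$$
with finitely many affine functions $c_l$. Choose $q_1,\dots,q_m\in\mathcal A$ whose convex hull contains $\mathcal P$. For $q\in\mathcal A$, define
$$\tilde q(x,u)=q(x)+\sum_lc_l(q)\|u_l\|^2,\qquad u_l\in\mathbb R^{h+1}.$$
The map $q\mapsto\tilde q$ is affine, so $\max_i\tilde q_i\ge\max_{q\in\mathcal P}\tilde q\ge0$.

In the variables $(x,u,s)$, take $f=s$ and $g_i=\tilde q_i(x,u)-s$. Then $\mu=0$ is attained at the origin, and the Slater condition holds. Since $f+g\ge0$, we have $\kappa_-\le1\le\kappa_+$. This proves (a).

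Given a slicing of depth $h$, pull it back by $x\mapsto(x,0,-\varepsilon/4)$. By (R2), there are a member $S$ and a probability measure $\omega$ such that $S$ contains $(x,0,-\varepsilon/4)$ for all $x$ in the support of $\omega$, and
$$\int q\,d\omega\le-\varepsilon/2\qquad(q\in\mathcal P).\tag{11}$$

Suppose that $(\gamma,\lambda)$ is a multiplier on $S$. Then $\lambda\ne0$, because $f$ takes a negative value on $S$. Normalize $|\lambda|=1$ and put $q=\sum_i\lambda_iq_i$. On $S\cap\{s=-\varepsilon/4\}$ we have
$$\tilde q\ge(1-\gamma)s\ge-\varepsilon/4.$$
Since $S$ has codimension at most $h$, it is parallel to a nonzero vector in each $u_l$-space. The last inequality then forces $c_l(q)\ge0$ for all $l$. Thus $q\in\mathcal P$ and $\int q\,d\omega\ge-\varepsilon/4$, which contradicts (11). $\square$

## References

[1] A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *J. Soviet Math.*, **49** (1990), 990–1013.

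[2] A. Agrachev, A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.*, **105** (2012), 622–660.

[3] W. Ai, S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.*, **19** (2009), 1735–1756.

[4] W. Ai, W. Liang, J. Yuan, On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints, *Math. Program.*, **211** (2025), 5–48.

[5] G. Blekherman, A. Dunbar, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics, arXiv:2405.18282.

[6] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[7] I. M. Bomze, M. L. Overton, Narrowing the difficulty gap for the Celis–Dennis–Tapia problem, *Math. Program.*, **151** (2015), 459–476.

[8] G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997.

[9] J. V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.*, **29** (1991), 493–497.

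[10] X. Chen, Y. Yuan, A note on quadratic forms, *Math. Program.*, **86** (1999), 187–197.

[11] S. Cheng, N. C. Martins, An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints, *SIAM J. Optim.*, **31** (2021), 866–886.

[12] F. Flores-Bazán, G. Cárcamo, A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints, *Math. Program.*, **145** (2014), 263–290.

[13] F. Flores-Bazán, Fernando Flores-Bazán, C. Vera, A complete characterization of strong duality in nonconvex optimization with a single constraint, *J. Global Optim.*, **53** (2012), 185–201.

[14] F. Flores-Bazán, F. Opazo, Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality, *Minimax Theory Appl.*, **1** (2016), 257–290.

[15] Hoang Ngoc Tuan, Nguyen Quang Huy, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706.

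[16] N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, N. V. Tuyen, Hidden convexity of quadratic systems and its application to quadratic programming, arXiv:2601.13511.

[17] J. W. Milnor, J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[18] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, 1966.

[19] Y. Xia, S. Wang, R.-L. Sheu, S-lemma with equality and its applications, *Math. Program.*, **156** (2016), 513–547.

[20] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.*, **47** (1990), 53–63.
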